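# The Price of Incompatibility: How Many Examples Does Rote Co-Training Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the co-training model of Blum and Mitchell, an unlabeled example is an edge between two views, and a rote learner spreads labels along the edges it has seen. We ask which property of the distribution decides how many examples this takes. The answer turns out to be a mistake bound. Up to universal constants, $\ell$ labeled and $m$ unlabeled examples reach each view with probability $1/2$ if and only if some online algorithm learns every set $F$ of views with at most $\ell\pi(F)+mw(F)$ mistakes. Here $\pi(F)$ is the mass of $F$, and $w(F)$ is its incompatibility with the distribution.

We then give a new online algorithm, which improves the known sample bound $O((\log n)/\alpha)$, for $n$ views and minimum cut $\alpha$, to $O(\sum_k 1/\alpha_k)$. Here $\alpha_k$ is the lightest cut with at least $2^k$ views on each side. We give matching examples. Applied to infinite graphs, the bound shows that isoperimetric dimension greater than one implies $p_c<1$ for bond percolation, as asked by Benjamini and Schramm. Finally, we determine the expected number of labels needed for a perfect hypothesis, up to a factor of two in the amount of unlabeled data.

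## 1 INTRODUCTION

Suppose we know that a certain web page belongs to a course. An unlabeled link to that page tells us that its anchor text indicates a course. Another link with the same text identifies a second course page, and so on. Blum and Mitchell [4] use this rote procedure as their first illustration of co-training. Views are the vertices of a graph, examples are random edges, and one label settles a whole connected component of the sample.

How long must we wait for a label to arrive at a given view? The analysis in [4] waits until the sample spans every component of the underlying graph. By a theorem of Karger [13], this takes $O((\log n)/\alpha)$ examples. The logarithm is sometimes needed and sometimes not. On a path, every edge must be seen before a label can travel from one end to the other. On a complete bipartite graph, a label reaches most views long before it reaches all of them. Our goal is to find out what separates these cases, for an arbitrary distribution.

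The answer uses a second object from [4]. That paper suggests measuring the incompatibility of a concept by the weight of the cut it induces, and then restricts attention to fully compatible targets. We consider an auxiliary online problem in which the target may be incompatible, and ask how many mistakes each unit of incompatibility must cost. Section 4 shows that this price determines the sample size of rote co-training.

A question about a random graph can therefore be answered by designing a deterministic learning algorithm. Section 5 does so with a nearest-neighbor rule whose metric changes over time. Section 6 treats the stricter goal of labeling all views at once.

## 2 THE FRAMEWORK

Let $\mathcal D$ be a finitely supported distribution on pairs $(x_1,x_2)$, and let $V$ be the set of views, of either kind, that have positive probability. As in [4], $G_{\mathcal D}$ is the bipartite graph on $V$ in which each possible example $e$ is an edge weighted by its probability $w_e$. The target may be any labeling of $V$ that is constant on components.

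The learner receives $\ell$ labeled and $m$ unlabeled examples. A view is *reached* if a path of unlabeled examples, possibly empty, joins it to a view of a labeled example. These are exactly the views whose labels can be deduced from the data.

Unless stated otherwise, the two sample sizes are independent Poisson variables with means $\ell>0$ and $m$, so that distinct edges appear independently. This convention affects only constants, since our events are monotone and a Poisson variable with integer mean has that mean as a median.

A set $F\subseteq V$ describes a pair of classifiers, one for each kind of view, that are positive on $F$. Its *incompatibility* $w(F)$ is the probability that they disagree, which is the weight of the edges leaving $F$. Its *mass* $\pi(F)$ is the probability that a randomly chosen view of a random example lies in $F$.

### 2.1 NETWORKS AND THEIR PRICES

A *network* is a finite connected graph with a root $\rho$ and a rate $c_e>0$ on each edge. In its *random subgraph*, each edge is present independently with probability $1-e^{-c_e}$. Write $c(F)$ for the total rate of the edges leaving $F$. For $v\ne\rho$, let
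$$\lambda(v)=\min\{c(F): v\in F,\ \rho\notin F\}.$$

In the online problem, an adversary fixes a set $F$ with $\rho\notin F$ and presents non-root vertices in any order. The algorithm predicts whether each belongs to $F$ (label 1) or not (label 0), and is then told the answer. The *price* $\Lambda$ of the network is the least number such that some deterministic algorithm makes at most $\Lambda c(F)$ mistakes for every $F$.

Multiplying all rates by $t$ divides the price by $t$. Also, the algorithm may not err on $F=\emptyset$, so its first prediction is always 0. Hence
$$\lambda(v)\ge 1/\Lambda. \tag{1}$$

The *co-training network* consists of $G_{\mathcal D}$ with rates $mw_e$, together with a new root joined to each view $v$ at rate $\ell\pi(\{v\})$. In this network,
$$c(F)=\ell\pi(F)+mw(F).$$
We denote its price by $\Lambda(\ell,m)$.

## 3 RELATION TO EARLIER WORK

The bound in [4] rests on Karger's theorem [13], whose antecedents include the reliability bounds of Lomonosov and Polesskii [15]. Balcan, Blum and Yang [2] analyze co-training under expansion, which asks for cuts proportional to the mass they separate. Our Theorem 2 already removes the logarithm when cuts grow like $\log^{1+\delta}$ of the number of views they separate.

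The closest work is in percolation theory. Benjamini and Schramm [3] asked whether every graph of isoperimetric dimension greater than one has critical probability $p_c<1$. Teixeira [18] proved this under polynomial growth and a stronger, local isoperimetric condition. Duminil-Copin, Goswami, Raoufi, Severo and Yadin [6] proved it for bounded degree and dimension greater than four. The best general result we know is that of Easo, Severo and Tassion [7], which covers uniformly transient graphs and hence dimension greater than two.

The last authors also show that uniform percolation at some $p<1$ is equivalent to an exponential bound on the number of minimal cutsets. Theorem 1 is a characterization in the same spirit. It uses mistake bounds in place of cutset counts, and it holds with universal constants for arbitrary weights.

Online prediction of graph labelings has its own literature. Known bounds multiply the cut by a resistance diameter [12], carry a logarithmic factor [5, 11], or grow superlinearly with the cut [10]. The bound in our Lemma 3 is linear in the cut, with no logarithm, even on the planar grid.

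Our proofs borrow several ideas. Asking for a label where two views disagree is the co-testing strategy of Muslea, Minton and Knoblock [16]. Lemma 2 combines weighted majority voting [14] with standard facts about the Ising model [9]. Lemma 3 lengthens edges multiplicatively along short paths, as in the online cut algorithms of Alon et al. [1]. The charging step in Theorem 4 comes from Saran and Vazirani's analysis of $k$-cuts [17].

## 4 THE TRADEOFF FOR AN ARBITRARY DISTRIBUTION

**Theorem 1** *For every $\mathcal D$, $\ell$ and $m$, the following hold.*

*(a) If $\Lambda(\ell,m)\le 1/6$, then every view $v$ satisfies*
$$e^{-2\lambda(v)}\ \le\ \Pr[v\text{ is not reached}]\ \le\ e^{-\lambda(v)/4}\ <\ 1/4,$$
*where $\lambda(v)=\min_{F\ni v}\,(\ell\pi(F)+mw(F))$.*

*(b) If each view is reached with probability at least $1/2$, then $\Lambda(\ell,m)\le 10$.*

Since $\Lambda(t\ell,tm)=\Lambda(\ell,m)/t$, this locates the whole tradeoff curve between labeled and unlabeled data within a factor of 60. We prove the two directions as lemmas about general networks.

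**Lemma 1** *Consider a network of price at most $\Lambda$. Let $0<s<1$, and suppose that $\gamma=1-s-\Lambda\ln(2/s)$ is positive. Then, in the random subgraph,*
$$\Pr[v\text{ is not joined to }\rho]\le e^{-\gamma\lambda(v)}.$$
*In particular, if $\Lambda\le1/6$, taking $s=1/2$ gives the bound $e^{-\lambda(v)/4}$.*

**Proof.** We let the online algorithm direct an exploration of the random subgraph. At any moment, let $Y$ be the set of non-root vertices on which the algorithm would predict 1. Some vertices have *declared* labels. Initially $v$ is declared 1 and $\rho$ is declared 0. Repeat the following, resolving all choices by a fixed order.

1. If $Y$ disagrees with a declared label, present that vertex and label to the algorithm. This is a mistake.
2. Otherwise, if some edge leaving $Y$ has not been inspected, inspect it. If it is present, toss a fair coin and declare the outcome to be the label of both endpoints. Abort if this contradicts an earlier declaration.
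3. Otherwise, stop.

The labels presented are always consistent with some target, so the procedure ends after a bounded number of steps.

Keep a score $Z$, initially 1. When an edge $e$ is inspected, multiply $Z$ by $e^{(1-s)c_e}$ if it is absent, and by $s$ if it is present. Given the past, the expected multiplier is
$$e^{-sc_e}+s(1-e^{-c_e})\le1,$$
by concavity of $1-e^{-x}$. So the final score has $\mathbf E[Z]\le1$.

Now fix a subgraph in which $v$ is not joined to $\rho$. Call a set *closed* if it contains $v$, omits $\rho$, and has no present edge leaving it. The component of $v$ is closed. Let $F$ be a closed set minimizing $c(F)$.

The endpoints of any present edge have the same label under $F$. Consider the run in which every coin shows this label. This run never aborts. Each toss is followed by a mistake, because $Y$ separates the two endpoints just declared equal. The number $k$ of tosses is therefore at most $\Lambda c(F)$. Given the subgraph, this run occurs with probability $2^{-k}$.

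When it stops, $Y$ respects all declarations and every edge leaving $Y$ has been inspected. None of these edges is present, since otherwise its endpoints would have been declared equal. Thus $Y$ is closed, and $c(Y)\ge c(F)$ by the choice of $F$. The run has therefore found absent edges of total rate at least $c(F)$, and
$$\mathbf E[Z\mid\text{subgraph}]\ \ge\ (s/2)^k e^{(1-s)c(F)}\ \ge\ e^{\gamma c(F)}\ \ge\ e^{\gamma\lambda(v)}.$$
Comparing with $\mathbf E[Z]\le 1$ proves the lemma. ∎

**Lemma 2** *If each vertex of a network is joined to the root with probability at least $\theta>0$, then $\Lambda\le 2/\ln(1+\theta)$.*

**Proof.** Give each set $Y$ with $\rho\notin Y$ the weight $e^{-2c(Y)}$. We first show that if $Y$ is drawn in proportion to its weight, then for every vertex $v$ and set $M$,
$$\Pr[v\notin Y\mid Y\cap M=\emptyset]\ge(1+\theta)/2. \tag{2}$$

The conditional distribution is the Ising model on the network with $M$ merged into the root. By the Edwards–Sokal coupling [9, Section 1.4], the left side equals $(1+\tau)/2$. Here $\tau$ is the probability that $v$ is joined to the root in the random-cluster model with $q=2$ and $p_e=1-e^{-2c_e}$. In that model, whatever the states of the other edges, $e$ is present with probability at least
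$$\frac{p_e}{p_e+2(1-p_e)}=\tanh c_e\ge1-e^{-c_e}.$$
The model therefore stochastically dominates our random subgraph. Merging $M$ into the root only helps connectivity in the latter, so $\tau\ge\theta$. This proves (2).

The algorithm keeps the set $M$ of vertices on which it has erred. It predicts by a weighted majority vote of the sets $Y$ that agree with the target $F$ on $M$. Let $W$ be the total weight of these sets, and let $W_0$ be the total weight of the sets disjoint from $M$.

Initially $W=W_0$. A mistake multiplies $W$ by at most $1/2$ and, by (2), multiplies $W_0$ by at least $(1+\theta)/2$. After $k$ mistakes,
$$W/W_0\le(1+\theta)^{-k}.$$
On the other hand, $Y\mapsto Y\triangle F$ is a bijection from the sets counted by $W_0$ to those counted by $W$, and $c(Y\triangle F)\le c(Y)+c(F)$. Hence $W/W_0\ge e^{-2c(F)}$, which gives $k\le 2c(F)/\ln(1+\theta)$. ∎

**Proof of Theorem 1.** Condition on the unlabeled sample, and let $C$ be the component of $v$. A random example meets $C$ with probability between $\pi(C)$ and $2\pi(C)$. So $v$ is unreached with conditional probability between $e^{-2\ell\pi(C)}$ and $e^{-\ell\pi(C)}$.

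It follows that reaching $v$ is at least as likely as joining it to the root in the co-training network. It is at most as likely as doing so after all rates are doubled.

The first comparison, with Lemma 1 and (1), gives the upper bounds in (a). The second gives the lower bound, since after doubling, all edges of a minimum cut are absent with probability $e^{-2\lambda(v)}$. For (b), apply Lemma 2 to the doubled network to get $\Lambda(\ell,m)/2\le 2/\ln(3/2)<5$. ∎

## 5 REPLACING THE LOGARITHM

We now bound the price in terms of cuts. For a connected weighted graph $H$ on $n$ vertices, let $\alpha_k$ be the least weight of a cut with at least $2^k$ vertices on each side. This is defined for $0\le k\le K=\lfloor\log_2(n/2)\rfloor$ and is nondecreasing in $k$. Put
$$T(H)=\sum_{k=0}^{K}\frac1{\alpha_k}.$$

**Theorem 2** *Let $H$ be a component of $G_{\mathcal D}$, and let $m\ge480\,T(H)$. For distinct views $u,v$ in $H$, let $\lambda(u,v)$ be the weight of a minimum cut between them. Then*
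$$e^{-m\lambda(u,v)}\le\Pr[\text{the unlabeled sample does not join }u\text{ to }v]\le e^{-m\lambda(u,v)/4}.$$
*The constant $1/4$ can be replaced by $1-o(1)$ as $m/T(H)\to\infty$.*

Since $\alpha_0$ is the minimum cut, $T(H)\le(\log_2n)/\alpha_0$, and a union bound recovers Karger's estimate. But if $\alpha_k\ge(k+1)^{1+\delta}\alpha_0$, then $T(H)=O_\delta(1/\alpha_0)$, however large the graph is.

The theorem also bounds the rote learner's error. Suppose we have exactly $\ell$ labeled examples and $m\ge480\max_HT(H)$. Let $P_H$ be the probability of component $H$, and let $\alpha$ be the smallest minimum cut of a component. Apply Theorem 2 to a fresh example and the first labeled example in its component, if there is one. The fresh example is left unclassified with probability at most
$$\sum_HP_H(1-P_H)^\ell+e^{-m\alpha/4}.$$
The sum is the error computed in [4] for unlimited unlabeled data.

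The main step is an online algorithm.

**Lemma 3** *Every network has price at most $80T$, where $T$ is computed using the rates as weights.*

**Proof.** For $0\le j\le2K+4$, let $\kappa_j=1/\alpha_k$, where $k\ge0$ is least such that $j\le2k+4$. Then
$$\sum_j\kappa_j\le5T,\qquad\text{and}\qquad \kappa_j\ge1/\alpha_k\ \text{ whenever } j\le2k+4. \tag{3}$$

*The algorithm.* Each edge $e$ has a balance, initially 0, and a length $x_e$, initially $2^{-(2K+5)}$. When its balance reaches $c_e\kappa_j2^{-j}$, its length becomes $2^{-j}$. These thresholds increase as $j$ decreases, so the length doubles at each one until it reaches 1. Let $d$ denote shortest-path distance under the current lengths.

The algorithm stores the root, with label 0, and every vertex on which it errs, with its true label. It predicts the label of a nearest stored vertex.

After a mistake, it repairs the metric as follows. While some path of length less than 1 joins stored vertices with opposite labels, it chooses such a path. It then pays money continuously into each edge $e$ of that path, at rate $x_e$, until some length changes. Each length can change only finitely often, so the repair ends.

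*Little money is spent.* While an edge has length $2^{-j-1}$, it can lie on chosen paths for a total time of at most
$$\frac{c_e\kappa_j2^{-j}}{2^{-j-1}}=2c_e\kappa_j.$$
Once it has length 1, it is never chosen. By (3), its total time on chosen paths is at most $10Tc_e$.

Every chosen path contains an edge leaving the target $F$, so all repairs together last at most $10Tc(F)$. Money is spent at a rate equal to the length of the chosen path, which is less than 1. Therefore
$$\text{total balance}\le10\,T\,c(F). \tag{4}$$

*Stored vertices are far apart.* After each repair, stored vertices with opposite labels are at distance at least 1. Suppose the algorithm errs on $v$ because its nearest stored vertex $a$ has the wrong label. Any stored $b$ with the same label as $v$ then satisfies
$$1\le d(a,b)\le d(a,v)+d(v,b)\le2d(v,b).$$
Distances never decrease. Hence after each repair all stored vertices are at mutual distance at least $1/2$.

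*Each mistake accounts for some money.* Regard each edge as a segment of length $x_e$ with its balance spread evenly along it. An edge of length $2^{-j}$, with $j\le 2K+4$, holds at least $c_e\kappa_j$ per unit length.

After $r$ mistakes and their repairs, the open balls of radius $1/4$ about the $r+1$ stored vertices are disjoint. At least $r$ of them contain at most $n/2$ vertices. We show that each such ball holds at least $1/8$.

List the distances from its center to the vertices as $0=d_1\le d_2\le\cdots\le d_n$. For a radius $t\in[0,1/4)$, choose $i$ with $d_i\le t<d_{i+1}$, and $k$ with $2^k\le i<2^{k+1}$. Call $t$ *good* if $d_{i+1}-d_i\ge2^{-2k-4}$. The radii that are not good have total measure at most
$$\sum_{k\ge0}2^k\,2^{-2k-4}=1/8,$$
so the good radii have measure at least $1/8$.

Fix a good $t$. Since $2^k\le i\le n/2$, the edges leaving the $i$ nearest vertices have total rate at least $\alpha_k$. Each has length at least $d_{i+1}-d_i\ge2^{-2k-4}$. By (3), each holds at least $c_e/\alpha_k$ per unit length. As $t$ increases, the ball advances along these edges at unit speed, and so gains money at rate at least 1. Integrating over the good radii gives at least $1/8$.

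Together with (4), this yields $r/8\le10Tc(F)$. ∎

**Proof of Theorem 2.** Make $H$ a network with root $u$ and rates $mw_e$. By Lemma 3, its price is at most $80T(H)/m\le1/6$, and Lemma 1 gives the upper bound. Taking $s=80T(H)/m$ in that lemma gives the constant $1-o(1)$. The lower bound is the probability that the sample misses a fixed minimum cut. ∎

### 5.1 THE SUM CANNOT BE IMPROVED

On every graph, $\Omega(1/\alpha_0)$ examples are needed just to cross the minimum cut. We now show that the remaining terms of $T$ are needed as well, for any prescribed profile of cuts that at most doubles from one scale to the next.

**Theorem 3** *Let $1=a_0\le\cdots\le a_K$ satisfy $a_{k+1}\le2a_k$, and let $\eta=2^{-K-1}$. There is a distribution with the following properties. Its graph is connected, has at most $2^{K+1}$ views, and satisfies $\alpha_k\ge\eta a_k$. If each pair of views is joined with probability at least $1/2$, then*
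$$m\ge\frac1{20\eta}\Big(\sum_k\frac1{a_k}-4\Big).$$

**Proof.** For $0\le j\le J=\lceil\log_2a_K\rceil$, let $n_j$ be the number of $k$ with $2^{j-1}<a_k\le2^j$. The growth condition gives $n_j\ge1$.

We build graphs with two terminals. Let $G_{-1}$ be a single edge. Let $G_j$ be a chain of $2^{n_j-1}$ links, each consisting of two copies of $G_{j-1}$ in parallel. Call the endpoints of the links the *junctions* of $G_j$. Then $G_j$ has $E_j=2^{n_0+\cdots+n_j}$ edges, and any two of its junctions are joined by $2^{j+1}$ edge-disjoint paths.

The graph $G_J$ is layered, hence bipartite. It has $1/\eta$ edges and no more vertices than edges. Let $\mathcal D$ be uniform on its edges, counted with multiplicity.

*The cuts.* We claim that a set of non-terminal vertices of $G_i$ with $b$ boundary edges has size at most $bE_i/2^{i+1}$. If the set contains a junction, then $b\ge2^{i+1}$ and the claim is immediate. Otherwise it splits among the interiors of copies of $G_{i-1}$, and the claim follows by induction from $E_i\ge2E_{i-1}$.

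Now take a cut of $G_J$ with fewer than $2^j$ edges, where $1\le j\le J$. All junctions of all copies of $G_{j-1}$ lie on one side. By the claim with $i=j-2$, the other side has fewer than $2E_{j-2}\le E_{j-1}$ vertices. If $2^{j-1}<a_k\le2^j$, then $2^k\ge E_{j-1}$, and so $\alpha_k\ge\eta2^j\ge\eta a_k$. When $a_k=1$, connectedness suffices.

*The price.* Take one terminal as the root and give the other label 1. By binary search among the junctions, always contradicting the prediction, an adversary forces $n_J-1$ mistakes while choosing the link where the label changes. It then recurses in both copies of $G_{J-1}$ in that link. This forces $\sum_j2^{J-j}(n_j-1)$ mistakes on a target with $2^{J+1}$ boundary edges. With rate $m\eta$ on each edge,
$$m\eta\,\Lambda\ \ge\ \sum_j\frac{n_j-1}{2^{j+1}}\ \ge\ \frac14\sum_k\frac1{a_k}-1.$$
Lemma 2 gives $\Lambda<5$, which completes the proof. ∎

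### 5.2 INFINITE GRAPHS

The constants above do not depend on the number of vertices, so the argument passes to the limit. For an infinite, connected, locally finite graph, let $\psi(n)$ be the least number of edges leaving a finite set of at least $n$ vertices. Let $p_c$ be the critical probability of bond percolation.

**Corollary 1** *If $T=\sum_{k\ge0}1/\psi(2^k)$ is finite, then $p_c\le1-e^{-480T}<1$.*

**Proof.** Fix a vertex $v$ and a finite set $U\ni v$. Merge all vertices outside $U$ into a root, discard loops, and give every edge rate $480T$. One side of any cut is a subset of $U$, so $\alpha_k\ge480T\psi(2^k)$. By Lemma 3, the price is at most $1/6$. By Lemma 1 and (1), $v$ is joined to the complement of $U$ with probability at least $3/4$. Letting $U$ exhaust the graph shows that $v$ lies in an infinite component with probability at least $3/4$. ∎

Isoperimetric dimension greater than one gives $\psi(n)=\Omega(n^\delta)$ for some $\delta>0$, and the sum then converges. This answers the question of [3] for bond percolation, with no assumption on degrees or volume growth. Indeed, $\psi(n)=\Omega(\log^{1+\delta}n)$ is enough.

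## 6 PERFECT HYPOTHESES

Suppose now that the learner draws exactly $m$ unlabeled examples, may then request labels of views, and must deduce the label of every view. The number of requests needed is the number $L_m$ of components of the sample graph, counting unseen views as components. The upper and lower estimates in [4] use cut thresholds that differ by a factor of order $\log n$. We reduce this gap to two.

We use a Gomory–Hu tree of $G_{\mathcal D}$ [8]. This is a tree on the $n$ views in which deleting any edge defines a minimum cut of $G_{\mathcal D}$ between that edge's endpoints. Number its edges so that these cuts have weights $\mu_1\le\cdots\le\mu_{n-1}$.

**Theorem 4** *For every $\mathcal D$ and $m$,*
$$\sum_i(1-\mu_i)^m\ \le\ \mathbf E[L_m]-1\ \le\ \sum_i(1-\mu_i/2)^m.$$

**Proof.** If the sample misses $k$ of the tree's cuts, then deleting those tree edges leaves $k+1$ parts with no sampled edge between them. Taking expectations gives the lower bound.

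For the upper bound, let $P$ be a partition of $V$. Let $P_j$ be obtained from $P$ by merging along all tree edges numbered above $j$. Let $R(P)$ be the set of $i$ such that tree edge $i$ joins different classes of $P_i$. The edges in $R(P)$ numbered at most $j$ form a spanning tree on the classes of $P_j$. In particular, $|R(P)|$ is one less than the number of classes of $P$.

Root this spanning tree, and assign each edge $i$ to the class at its lower end. That class separates the endpoints of $i$, so its boundary has weight at least $\mu_i$. An example lies on the boundaries of at most two classes. Hence a new example merges two classes of $P_j$ with probability at least $\frac12\sum_{i\in R(P),\,i\le j}\mu_i$. If $P'$ is obtained from $P$ by merging along that example, then
$$\mathbf E\,|R(P')\cap\{1,\dots,j\}|\le\sum_{i\in R(P),\,i\le j}(1-\mu_i/2).$$

Every nonnegative nonincreasing sequence $(b_i)$ is a nonnegative combination of indicators of initial segments. Therefore
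$$\mathbf E\sum_{i\in R(P')}b_i\le\sum_{i\in R(P)}(1-\mu_i/2)\,b_i.$$
Apply this backwards through the sample, with $b_i=(1-\mu_i/2)^t$ for $t=0,\dots,m-1$. For the initial partition into singletons, $R(P)$ contains every index, and the upper bound follows. ∎

The lower bound is exact on trees. On a uniformly weighted even cycle, $\mu_i=2/n$ and $\mathbf E[L_m]\ge n(1-1/n)^m$, so the upper bound is within 1 of the truth. Thus the factor of two cannot be reduced.

## 7 CONCLUSIONS AND OPEN QUESTIONS

Rote co-training assumes a fully compatible target, yet its sample size is governed by the difficulty of learning incompatible ones. This equivalence holds for every distribution, and it turns new online algorithms into new connectivity bounds.

Theorem 1 concerns a guarantee for each view. It gives an upper bound on average error but does not characterize it, since a learner may ignore rare views that nevertheless carry labels between common ones. We do not know a matching characterization for average error. It would also be interesting to treat more than two views. The proof of Lemma 1 applies unchanged to hyperedges, but Lemmas 2 and 3 use the fact that an edge has two endpoints.
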